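\documentclass[11pt]{amsart}

\usepackage[letterpaper, hmargin=1.25in, vmargin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\ulp}{\operatorname{ulp}}
\newcommand{\fts}{\operatorname{Fast2Sum}}
\newcommand{\nint}[1]{\lfloor #1 \rceil}
\newcommand{\etail}{\epsilon_{\mathrm{tail}}}
\newcommand{\emult}{\epsilon_{\mathrm{mult}}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title[A Short Correctness Proof of Branch-Free Range Reduction]
{A Short Correctness Proof of the Branch-Free Payne--Hanek Range Reduction}
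\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65G50, 65D20, 65Y04}
\keywords{Floating-point arithmetic, range reduction, Payne--Hanek algorithm, Fast2Sum.}

\begin{abstract}
Accurate trigonometric functions of large arguments depend on an accurate range reduction. Ly recently gave a
branch-free floating-point form of the Payne--Hanek reduction, used in LLVM libc, together with a general theorem on
its correctness and error. We give a shorter proof of that theorem under weaker hypotheses. We observe that the
extraction of the quotient is a Fast2Sum whose sum is rounded once more, to an integer, and that limbs rounded to
nearest leave a spare bit between consecutive products. With this bit, one short lemma shows that the quotient
step and both Fast2Sum steps are exact. The double-precision bounds, including the absolute error bound
$2^{-110}$, then follow from the limb widths and an inspection of the digits of $1/\pi$, without computing
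any table entry. We also show that the last inequality of the theorem needs either a side condition, implicit in
its original proof, or a second-order term, and we prove it in both forms.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

To compute $\sin x$ or $\cos x$, a math library fixes an integer $N \ge 1$ and first writes:
\begin{equation} \label{eq:dec}
    x = (k + u)\,\omega, \qquad \omega = \frac{\pi}{2^N},
\end{equation}
with $k$ an integer and $|u|$ at most about $1/2$. By periodicity, only $k \bmod 2^{N+1}$ is needed, along with
the residual $u$ or the reduced argument $y = \omega u$.

For moderate $x$, the method of Cody and Waite~\cite{CW} suffices; Boldo, Daumas, and Li~\cite{BDL} verified a
version that uses the fused multiply-add (FMA). For large $x$, Payne and Hanek~\cite{PH} skip those bits of
$1/\pi$ that contribute only whole periods. Their method is implemented with multi-word arithmetic in
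fdlibm~\cite{F}, and with floating-point vector operations in SLEEF~\cite{SLEEF}.

Ly~\cite{Ly} described a version that has no branches and shares one table entry among many exponents. Its
correctness and error bounds are the main theorem of that paper~\cite[Theorem~12]{Ly}, which is specialized to
double precision in~\cite[Corollary~13]{Ly}. The difficulty is to show that three cancelling steps commit no
rounding error. For the quotient step, \cite[Lemma~7 and Theorem~8]{Ly} use two case distinctions, a chain of
exponent estimates, and a count of significant bits. The other two steps are instances of Dekker's
Fast2Sum~\cite{Dekker}, and are handled by a further estimate and a theorem of Jeannerod and
Zimmermann~\cite{JZ}. We know of no other proof.

In this paper, we treat the three steps by a single argument that uses only the definition of rounding. The
result is Theorem~\ref{thm:main}. It needs fewer hypotheses than~\cite[Theorem~12]{Ly}, and it repairs a
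second-order omission in the last inequality there; Remark~\ref{rem:compare} compares the two statements.

\subsection{Proof at a Glance}

The argument has three parts:
\begin{itemize}
    \item \textbf{One pattern.} Each of the three steps computes $(a \ominus n) \oplus b$, where $n$ is either
        $a \oplus b$ or the integer nearest to it.
    \item \textbf{One spare bit.} In each step, $a$ is a multiple of $2h$, where $h = \ulp(b)$. Unless
        $n = a + b$, so is $n$. The difference $a - n$ can be twice as large as $b$, but it lies on a grid that
        is twice as coarse, so it is representable.
    \item \textbf{One identity.} Once these steps are exact, the error of the residual is the sum of three
        rounding errors and the truncated tail.
\end{itemize}

Several ingredients come from earlier work. For Fast2Sum itself, the weaker condition $a \in h\Z$ is known to
suffice~\cite{ROO, JZ}; see~\cite{PLN} for other rounding modes. A spare bit between components is the idea behind
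Shewchuk's nonadjacent expansions~\cite{Sh}, and here it is implicit in a bound on $|b_h|$ inside the proof
of~\cite[Theorem~8]{Ly}. The algorithm, the table, the treatment of the leading product, and the splitting of the
error into four terms are Ly's. What we add is the use of the spare bit as the common hypothesis of all three
steps, and the extension of the Fast2Sum argument to the integer quotient.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:steps} proves the two lemmas that carry the argument,
and Section~\ref{sec:table} recalls the table. Section~\ref{sec:main} proves the theorem and its double-precision
corollary, and Section~\ref{sec:concl} concludes. The appendices contain a check on the digits of $1/\pi$ and
two examples; the proof of the theorem uses neither.

\section{Notations and Conventions} \label{sec:not}

We assume throughout that no underflow or overflow occurs, and we write:
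\begin{itemize}
    \item $\F = \{m 2^e : m, e \in \Z,\ |m| \le 2^p\}$ for the floating-point numbers of precision $p \ge 2$.
    \item $\circ$ for rounding to nearest in $\F$, ties to even, and $a \oplus b = \circ(a + b)$,
        $a \ominus b = \circ(a - b)$.
    \item $\ufp(z) = 2^{\lfloor \log_2 |z| \rfloor}$ and $\ulp(z) = 2^{1-p} \ufp(z)$ for real $z \ne 0$, and
        $\ufp(0) = \ulp(0) = 0$.
    \item $\nint{z}$ for an integer nearest to $z$, with any tie rule, and $\{z\} = z - \nint{z}$.
\end{itemize}
The map $\circ$ is odd and monotone, and it commutes with multiplication by powers of two. In particular, a
bound $|z| \le f$ with $f \in \F$ survives rounding. We use these facts without comment.

\begin{Def}
For $a, b \in \F$, we write $a \succ b$ if $b = 0$ or $a \in 2\ulp(b)\,\Z$.
\end{Def}

\begin{Lem} \label{lem:basic}
Let $h$ be a power of two and $z \in \R$.
\begin{itemize}
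    \item[a.] If $z \in h\Z$ and $|z| \le 2^p h$, then $z \in \F$.
    \item[b.] If $z \in h\Z$ and $z \notin \F$, then $\circ(z) \in 2h\Z$. Hence $\circ$ maps $h\Z$ into itself.
    \item[c.] $|{\circ}(z) - z| \le 2^{-p} \ufp(z) \le \min\bigl(2^{-p}|z|,\ \tfrac12 \ulp(\circ(z))\bigr)$.
    \item[d.] If $|z| \le (1 + 2^{-p-1})h$, then $|{\circ}(z) - z| \le 2^{-p-1} h$.
\end{itemize}
\end{Lem}

\begin{proof}
Part~(a) is the definition of $\F$, and (c) holds because $\F$ has spacing $\ulp(z)$ around $z$. In~(b), we have
$|z| > 2^p h$ by~(a), so $\ulp(\circ(z)) \ge 2h$. For~(d), use~(c) if $|z| < h$, and otherwise compare $z$ with
$\pm h \in \F$.
\end{proof}

The \emph{exact product} of $x, D \in \F$ is the pair $f_h = \circ(xD)$, $f_\ell = xD - f_h$. By parts (a)--(c)
with $h = \ulp(x)\ulp(D)$, the low part $f_\ell$ lies in $\F$, so one FMA returns it. The operation $\fts(a, b)$
returns $s = a \oplus b$ and $(a \ominus s) \oplus b$. It is \emph{exact} if these two numbers sum to $a + b$.

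\section{Exactness of the Branch-Free Steps} \label{sec:steps}

The first lemma covers Fast2Sum and the extraction of the quotient together.

\begin{Lem} \label{lem:exact}
Let $a, b \in \F$ with $a \succ b$, and let $s = a \oplus b$. Suppose that $n = s$, or that $n = \nint{s}$ and
$2^{-p} \le \ulp(b) \le 1/2$. Then $a - n$ and $a + b - n$ lie in $\F$. In particular, $\fts(a, b)$ is exact.
\end{Lem}

\begin{proof}
Put $h = \ulp(b)$ and $\delta = a + b - n$. If $\delta = 0$, then $a - n = -b$ and we are done. Otherwise
$b \ne 0$, and we claim that:
\[
    n \in 2h\Z, \qquad |\delta| \le 2^p h.
\]
If $n = s$, then $a + b \in h\Z$ was rounded inexactly, so $n \in 2h\Z$ by Lemma~\ref{lem:basic}(b). Also
$|\delta| \le |b| < 2^p h$, because $s$ is at least as close to $a + b$ as $a$ is. If $n \ne s$, then
$n \in \Z \subseteq 2h\Z$. Also $s$ is not an integer, so $\ulp(s) \le 1/2$ and
$|\delta| \le 1/4 + 1/2 < 2^p h$.

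Thus $\delta$ is a multiple of $h$ of size at most $2^p h$, and $a - n = \delta - b$ is a multiple of $2h$ of size
at most $2^p \cdot 2h$. Both lie in $\F$ by Lemma~\ref{lem:basic}(a).
\end{proof}

The second lemma supplies the spare bit.

\begin{Lem} \label{lem:gap}
Let $2 \le p_c \le p$ and $x, D, D' \in \F \setminus \{0\}$. Suppose that $D$ has at most $p_c$ significant bits
and that $|D'| \le \gamma := 2^{-p_c}\ufp(D)$. Let $(f_h, f_\ell)$ be the exact product of $x$ and $D$, and let
$f' = \circ(xD')$. Then:
\[
    f_\ell \succ f' \qquad \text{and} \qquad |f_\ell \oplus f'| \le \tfrac12 |f_h|.
\]
\end{Lem}

\begin{proof}
Since $\gamma |x| \in \F$, we have $|f'| \le \gamma |x|$, so $\ulp(f') \le \gamma \ulp(x)$. Since
$D \in 2\gamma\Z$, the product $xD$ is a multiple of $2\gamma\ulp(x)$. By Lemma~\ref{lem:basic}(b), so are $f_h$
and $f_\ell$, which gives $f_\ell \succ f'$. Next, $|D'| \le |D|/4$ gives $|f'| \le |f_h|/4$, and
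Lemma~\ref{lem:basic}(c) gives $|f_\ell| \le |f_h|/4$. Adding and rounding proves the second claim.
\end{proof}

\section{The Lookup Table} \label{sec:table}

We recall the construction of~\cite[Section~5]{Ly}. Fix positive integers $N$, $M$, $g$, and $j_0 \le g$, and a
limb precision $2 \le p_c \le p$. An input $x \in \F$ with $\ufp(x) = 2^{e_x}$ determines:
\begin{equation} \label{eq:index}
    i = \left\lfloor \frac{e_x - p - g}{M} \right\rfloor, \qquad x_r = 2^{-Mi} x, \qquad
    \theta = \begin{cases}
        2^N \{2^{Mi}/\pi\}, & i \ge 0, \\
        2^N (2^{-j_0} + 2^{Mi}/\pi), & i < 0.
    \end{cases}
\end{equation}
Then $2^{p+g} \le |x_r| < 2^{p+g+M}$, so $x_r \in 2^{g+1}\Z$. In both cases $\theta - 2^{Mi}/\omega \in
2^{N-g}\Z$, and therefore:
\begin{equation} \label{eq:cong}
    x_r \theta \equiv x/\omega \pmod{2^{N+1}}.
\end{equation}

The \emph{limbs} $D_j$ of $\theta$ are its successive remainders rounded to nearest. That is, $R_0 = \theta$,
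$D_j$ is $R_j$ rounded to $p_c$ bits, and $R_{j+1} = R_j - D_j$. For $j \ge 3$, any precision from $p_c$ to $p$
may be used. No limb is zero, since $\theta$ is irrational. By Lemma~\ref{lem:basic}(c) in the precision of $D_j$,
the remainder $R_{j+1}$ is at most $2^{-p_c}\ufp(D_j)$ in size. This power of two survives rounding, so:
\begin{equation} \label{eq:limbs}
    |D_{j+1}| \le 2^{-p_c} \ufp(D_j), \qquad R_j = D_j + D_{j+1} + \cdots.
\end{equation}
Entry $i$ of the table holds $D_0, \dots, D_3$. By~\eqref{eq:limbs}, Lemma~\ref{lem:gap} applies to the pairs
$(D_0, D_1)$ and $(D_1, D_2)$.

\section{The Complete Algorithm and Correctness Proof} \label{sec:main}

Algorithm~\ref{alg:main} is~\cite[Algorithm~2]{Ly}, with names given to two intermediate sums.

\begin{algorithm}[H]
    \caption{Ly's Branch-Free Range Reduction} \label{alg:main}
    \begin{algorithmic}[1]
        \STATE Compute $i$ and $x_r$ from~\eqref{eq:index}, and load $D_0, D_1, D_2, D_3$
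        \STATE $(a_h, a_\ell),\ (b_h, b_\ell),\ (c_h, c_\ell) \leftarrow$ exact products $x_r D_0,\ x_r D_1,\ x_r D_2$
        \STATE $s \leftarrow a_\ell \oplus b_h$, \quad $\hat{k} \leftarrow \nint{s}$
        \STATE $v \leftarrow (a_\ell \ominus \hat{k}) \oplus b_h$ \label{step:v}
        \STATE $(q_h, q_\ell) \leftarrow \fts(b_\ell, c_h)$
        \STATE $(u_h, t_\ell) \leftarrow \fts(v, q_h)$
        \STATE $r \leftarrow \circ(c_\ell + x_r D_3)$, \quad $w \leftarrow q_\ell \oplus r$, \quad
            $u_\ell \leftarrow t_\ell \oplus w$
        \STATE $(y_h, y_\ell) \leftarrow$ double-double product of $u_h + u_\ell$ and
            $P = P_h + P_\ell \approx \omega$ \label{step:y}
        \RETURN $\hat{k} \bmod 2^{N+1}$, and $\hat{u} = u_h + u_\ell$ or $\hat{y} = y_h + y_\ell$
    \end{algorithmic}
\end{algorithm}

We measure the outputs against:
\[
    k = \nint{x/\omega}, \qquad u = x_r\theta - a_h - \hat{k}, \qquad y = \omega u,
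\]
and the bounds involve the two quantities:
\begin{align*}
    \Delta_k &= \tfrac12 \ulp(s) + |b_\ell| + |x_r| \sum_{j \ge 2} |D_j|, \\
    \etail &= \tfrac12 \ulp(r) + \tfrac12 \ulp(w) + 2^{-p}|w| + |x_r R_4|.
\end{align*}

\begin{Thm}[Correctness and Error Bounds] \label{thm:main}
Suppose that:
\begin{equation} \label{eq:hyp}
    |x_r D_0| \ge 2^{N+p} \qquad \text{and} \qquad 2^{-p} \le \ulp(b_h) \le \tfrac12.
\end{equation}
Then the following hold for Algorithm~\ref{alg:main}.
\begin{enumerate}
    \item \textbf{Leading Product:}
    We have $\ulp(a_h) \ge 2^{N+1}$. Hence $a_h \equiv 0$ and $u \equiv x/\omega - \hat{k}$ modulo $2^{N+1}$,
    and $y \equiv x - \hat{k}\omega$ modulo $2\pi$.

    \item \textbf{Quotient and High Residual:}
    Both operations of step~\ref{step:v} are exact, in whichever rounding mode they are performed, and:
    \[
        |v| \le \tfrac12 + \tfrac12\ulp(s), \qquad |u| \le \tfrac12 + \Delta_k.
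    \]
    Modulo $2^{N+1}$, the quotient $\hat{k}$ is one of $k-1, k, k+1$ if $\Delta_k < 1/2$, and it equals $k$ if
    $|\{x/\omega\}| < 1/2 - \Delta_k$.

    \item \textbf{The Two Fast2Sum Steps:}
    We have $b_\ell \succ c_h$, $v \in \ulp(b_h)\Z$, and $2\ulp(q_h) \le \ulp(b_h)$. Both steps are exact:
    \[
        q_h + q_\ell = b_\ell + c_h, \qquad u_h + t_\ell = v + q_h.
    \]

    \item \textbf{Error of the Residual:}
    We have:
    \[
        |\hat{u} - u| \le \tfrac14 \ulp(\ulp(u_h)) + \etail.
    \]
    If $|u_h| < 1$ or $\Delta_k < 1/2$, then $|\hat{u} - u| \le 2^{-2p-1} + \etail$.

    \item \textbf{Error of the Reduced Argument:}
    If $|P - \omega| \le \epsilon_P$ and $|\hat{y} - \hat{u}P| \le \emult$, then:
    \begin{equation} \label{eq:y}
        |\hat{y} - y| \le \omega|\hat{u} - u| + \emult + \epsilon_P\bigl(\tfrac12 + \Delta_k\bigr)
            + \epsilon_P|\hat{u} - u|.
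    \end{equation}
    The last term can be omitted if $|P| \le \omega$ or $|\hat{u}| \le 1/2 + \Delta_k$.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Proof of (1):}
The bound $|x_r D_0| \ge 2^{N+p}$ passes to $a_h$, so $\ulp(a_h) \ge 2^{N+1}$. The congruences follow
from~\eqref{eq:cong}.

\emph{Proof of (2):}
Lemma~\ref{lem:gap} gives $a_\ell \succ b_h$. By Lemma~\ref{lem:exact} with $n = \hat{k}$, the exact results of both
operations lie in $\F$, so $v = a_\ell + b_h - \hat{k}$. The bound on $v$ follows from $|s - \hat{k}| \le 1/2$. Now put:
\begin{equation} \label{eq:z}
    z = \hat{k} + u = a_\ell + b_h + b_\ell + x_r R_2.
\end{equation}
Then $|z - s| \le \Delta_k$, which gives the bound on $u$. By~(1), $\nint{z} \equiv k \pmod{2^{N+1}}$ and
$\{z\} = \{x/\omega\}$. Finally, the integer $\nint{z} - \hat{k} = u - \{z\}$ has size at most
$1/2 + \Delta_k + |\{z\}|$. This is below $3/2$ if $\Delta_k < 1/2$, and below $1$ if $|\{z\}| < 1/2 - \Delta_k$.

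\emph{Proof of (3):}
Lemma~\ref{lem:gap} gives $b_\ell \succ c_h$ and $|q_h| \le |b_h|/2$, so $2\ulp(q_h) \le \ulp(b_h)$. Each of
$a_\ell$, $b_h$, $\hat{k}$ is a multiple of $\ulp(b_h)$, hence so is $v$. Thus $v \succ q_h$, and
Lemma~\ref{lem:exact} applies to both steps.

\emph{Proof of (4):}
By~\eqref{eq:z}, (2), and~(3), we have $u = u_h + t_\ell + q_\ell + c_\ell + x_r D_3 + x_r R_4$. Therefore:
\[
    \hat{u} - u = \bigl[u_\ell - (t_\ell + w)\bigr] + \bigl[w - (q_\ell + r)\bigr]
        + \bigl[r - (c_\ell + x_r D_3)\bigr] - x_r R_4.
\]
The brackets are rounding errors. Lemma~\ref{lem:basic}(c) bounds them by $2^{-p}(|t_\ell| + |w|)$,
$\frac12\ulp(w)$, and $\frac12\ulp(r)$, so:
\begin{equation} \label{eq:u}
    |\hat{u} - u| \le 2^{-p}|t_\ell| + \etail.
\end{equation}
The first claim follows from $|t_\ell| \le \frac12\ulp(u_h)$. For the second, we need $|t_\ell| \le 2^{-p-1}$,
which is immediate if $|u_h| < 1$. If $\Delta_k < 1/2$, we apply Lemma~\ref{lem:basic}(d) three times. From
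$|x_r D_2| < 1/2$ we get $|c_\ell| \le 2^{-p-2}$. From $|b_\ell + c_h| \le \Delta_k + |c_\ell|$ we get
$|q_\ell| \le 2^{-p-2}$. From $|v + q_h| \le 1/2 + \Delta_k + |c_\ell| + |q_\ell|$ we get $|t_\ell| \le 2^{-p-1}$.

\emph{Proof of (5):}
We have:
\[
    \hat{u}P - y = (\hat{u} - u)P + u(P - \omega) = (\hat{u} - u)\omega + \hat{u}(P - \omega).
\]
The first form and~(2) give~\eqref{eq:y}, because $|P| \le \omega + \epsilon_P$. They also give the case
$|P| \le \omega$. The second form gives the case $|\hat{u}| \le 1/2 + \Delta_k$.
\end{proof}

\begin{Rem}[Comparison with the original statement] \label{rem:compare}
The hypotheses of~\cite[Theorem~12]{Ly} include:
\[
    \ufp(x_r)\ufp(D_0) \ge 2^{N+p}, \qquad \ufp(x_r)\ufp(D_1) \ge 1, \qquad \ulp(b_h) \le \tfrac14,
\]
and these imply~\eqref{eq:hyp}. Limbs rounded to nearest are used there as well~\cite[Lemma~7]{Ly}. We do not need
the upper bound on $\ufp(x_r)\ufp(D_0)$ or the assumed alignment of $b_\ell$ and $c_h$. Three points of the
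conclusion deserve comment.
\begin{itemize}
    \item In~\cite{Ly}, $u$ denotes the centered residue of $x/\omega - \hat{k}$ modulo $2^{N+1}$. By (1) and~(2),
        this is our $u$ whenever $\Delta_k < 1/2$. For larger $\Delta_k$, errors must be measured modulo
        $2^{N+1}$ (or $2\pi$), and our bounds hold in that sense because centered reduction never increases an
        absolute value.
    \item The second bound in~(4) is deduced in~\cite{Ly} from $|u_h| < 1$. That premise does not hold for all
        admissible parameters (Appendix~\ref{app:ex}), so we state it, and we show that $\Delta_k < 1/2$ can
        replace it.
    \item Inequality~\eqref{eq:y} appears in~\cite{Ly} without its last term, and the proof there replaces $|P|$
        by $\omega$. Item~(5) gives that form when $|P| \le \omega$. Without a side condition it is false
        (Appendix~\ref{app:ex}). No numerical bound below is affected.
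\end{itemize}
\end{Rem}

We now recover~\cite[Corollary~13]{Ly}. As in LLVM libc, step~\ref{step:y} forms the exact product $(y_h, e)$ of
$u_h$ and $P_h$, and obtains $y_\ell$ by adding $u_h P_\ell$ and $u_\ell P_h$ to $e$ with two FMAs. We require
only $|P_\ell| \le 2^{-59}$ and $|P - \omega| \le 2^{-113}$. For $N = 7$, Lemma~\ref{lem:basic}(d) shows that
$P_h = \circ(\omega)$ and $P_\ell = \circ(\omega - P_h)$ qualify.

\begin{Cor}[Double Precision] \label{cor:double}
Let $p = 53$, $p_c = 51$, $N = 7$, $M = 16$, $g = 9$, and $j_0 = 2$, with $D_3$ rounded to $53$ bits. For every
binary64 number $x$ with $|x| \ge 2^{16}$, Theorem~\ref{thm:main} applies, and:
\begin{enumerate}
    \item \textbf{Quotient:} $\Delta_k < 2^{-19}$, $|v| \le 1/2 + 2^{-21}$, and $|u| < 1/2 + 2^{-19}$.
    \item \textbf{Residual:} $\etail < 2^{-123} + 2^{-126}$, and with $U = \ulp(\ulp(u_h))$:
        \[
            |\hat{u} - u| < \tfrac12\max(U, 2^{-120}) \le 2^{-106}, \qquad |\hat{u} - u| < 2^{-107} + 2^{-122}.
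        \]
    \item \textbf{Reduced Argument:} $|\hat{y} - y| < 2^{-110}$.
\end{enumerate}
\end{Cor}

\begin{proof}
Here $-3 \le i \le 60$, $2^{62} \le |x_r| < 2^{78}$, and $|\theta| \le 2^6$. By Lemma~\ref{lem:basic}(d), each
$51$-bit limb divides the bound on the remainder by $2^{52}$, and $D_3$ divides it by $2^{54}$. Hence:
\[
    |x_r D_0| < 2^{84}, \quad |x_r D_1| < 2^{32}, \quad |x_r D_2| < 2^{-20}, \quad |x_r D_3| < 2^{-72}, \quad
    |x_r R_4| < 2^{-126}.
\]
Lemma~\ref{lem:digits} in Appendix~\ref{app:digits} gives $|x_r D_0| \ge 2^{60}$ and $|x_r D_1| \ge 2$,
so~\eqref{eq:hyp} holds. Applying Lemma~\ref{lem:basic}(d) to the three products, and then to
$|b_\ell + c_h| \le 2^{-19}$, we get:
\[
    |a_\ell| \le 2^{30}, \quad |b_\ell| \le 2^{-22}, \quad |c_\ell| \le 2^{-74}, \quad |q_\ell| \le 2^{-73}.
\]

\emph{Proof of (1):}
Since $|s| \le 2^{32} + 2^{30}$, we have $\frac12\ulp(s) \le 2^{-21}$. By~\eqref{eq:limbs},
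$\Delta_k < 2^{-21} + 2^{-22} + 2^{-20} + 2^{-70} < 2^{-19}$. Now use Theorem~\ref{thm:main}(2).

\emph{Proof of (2):}
We have $|r| \le 5 \cdot 2^{-74}$ and $|w| \le 7 \cdot 2^{-74}$, both below $2^{-71}$. So:
\[
    \etail < 2^{-125} + 2^{-125} + 2^{-124} + 2^{-126} = 2^{-123} + 2^{-126} < \tfrac14 \cdot 2^{-120}.
\]
Also $|u_h| < 0.51$, so $U \le 2^{-105}$. Both bounds follow from Theorem~\ref{thm:main}(4).

\emph{Proof of (3):}
We have $\omega, P_h < 0.8 \cdot 2^{-5}$ and $|u_\ell| \le 2^{-54} + 2^{-71}$. As $|u_h P_h| < 2^{-6}$, we get
$|e| \le 2^{-60}$, and:
\[
    |e| + |u_h P_\ell| + |u_\ell P_h| < (0.5 + 0.51 + 0.81) \cdot 2^{-59}.
\]
Both FMAs therefore round numbers below $2^{-58}$, with an error of at most $2^{-112}$ each. The omitted product
satisfies $|u_\ell P_\ell| < 0.51 \cdot 2^{-112}$, so we may take $\emult = 2.51 \cdot 2^{-112}$. With
$\epsilon_P = 2^{-113}$, inequality~\eqref{eq:y} gives:
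\[
    |\hat{y} - y| \le (\omega + \epsilon_P)|\hat{u} - u| + \emult + \epsilon_P\bigl(\tfrac12 + \Delta_k\bigr)
        < (0.81 + 2.51 + 0.26) \cdot 2^{-112} < 2^{-110}. \qedhere
\]
\end{proof}

\begin{Rem}[Relative error]
In Corollary~\ref{cor:double}, suppose that $|u| \ge 2^{-62}$. Since $|t_\ell| \le 2^{-53}|u_h|$ and
$|u - u_h - t_\ell| < 2^{-71}$, we have $|u_h| \le 2|u|$. Then~\eqref{eq:u} gives:
\[
    |\hat{u} - u|/|u| < 2^{-105} + 2^{-61} + 2^{-64} < 2^{-60}.
\]
The worst-case search reported in~\cite[Section~3]{Ly} finds $|u| > 2^{-62}$ for all these inputs. We have not
repeated that search, and nothing else in this paper depends on it.
\end{Rem}

\section{Concluding Remarks} \label{sec:concl}

The exactness of Algorithm~\ref{alg:main} rests on Lemmas~\ref{lem:exact} and~\ref{lem:gap}, and the rest of its
analysis is the triangle inequality.
\begin{enumerate}
    \item \textbf{Checking a Table:} Upper bounds on the limbs follow from their widths. For a new choice of
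        parameters, the digits of $\pi$ enter~\eqref{eq:hyp} only through lower bounds on $|D_0|$ and $|D_1|$.
    \item \textbf{Scope:} We have treated rounding to nearest with an FMA, the setting of~\cite[Theorem~12]{Ly}.
        The extensions to directed rounding and to targets without an FMA in~\cite[Section~7]{Ly} are not
        revisited.
\end{enumerate}

\appendix

\section{Lower Bounds for the Leading Limbs} \label{app:digits}

\begin{Lem} \label{lem:digits}
For the parameters of Corollary~\ref{cor:double} and $-3 \le i \le 60$, we have $|D_0| \ge 2^{-2}$ and
$|D_1| \ge 2^{-61}$.
\end{Lem}

\begin{proof}
Halving the table of $2/\pi$ in~\cite{F} gives the first $64$ sixteen-bit words of $1/\pi$ after the binary point,
listed row by row:
\begin{center}
\ttfamily
\begin{tabular}{cccccccc}
517C & C1B7 & 2722 & 0A94 & FE13 & ABE8 & FA9A & \underline{6EE0} \\
6DB1 & 4ACC & 9E21 & \underline{C820} & FF28 & B1D5 & EF5D & E2B0 \\
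DB92 & 371D & 2126 & E970 & 0324 & 9775 & 04E8 & C90E \\
7F0E & F58E & 5894 & \underline{D39F} & 7441 & 1AFA & 975D & A242 \\
74CE & 3813 & 5A2F & \underline{BF20} & 9CC8 & EB1C & C1A9 & 9CFA \\
4E42 & 2FC5 & DEFC & 941D & 8FFC & \underline{4BFF} & EF02 & CC07 \\
F797 & 88C5 & AD05 & 368F & B69B & 3F67 & 93E5 & 84DB \\
A7A3 & 1FB3 & 4F2F & F516 & BA93 & DD63 & F5F2 & F8BD
\end{tabular}
\end{center}
If $|\{2^m/\pi\}| < 2^{-9}$, then the nine bits after position $m$ are equal. Only \texttt{FF28} begins with eight
equal bits, and its ninth bit differs. Only the five underlined words end in five equal bits, and in no case does
the next word continue the run for four more. Hence:
\[
    |\{2^{16n}/\pi\}| \ge 2^{-9}, \qquad |\{2^{16n+11}/\pi\}| \ge 2^{-9} \qquad (0 \le n \le 63).
\]
The first bound gives $|\theta| \ge 2^{-2}$ for $i \ge 0$, and $\theta > 32$ for $i < 0$. So $|D_0| \ge 2^{-2}$,
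and $D_0 \in 2^{-52}\Z$ because it has $51$ bits. Since $2^{52}\theta \equiv 2^{16(i+3)+11}/\pi \pmod 1$, the second
bound gives $|\theta - D_0| \ge 2^{-61}$, which survives rounding.
\end{proof}

\section{Examples for the Side Conditions} \label{app:ex}

Take $N = 1$, $p_c = 6$, and a table with the single entry $i = 0$, so that $\theta = 2/\pi$ and $g = 2$. Then:
\[
    D_0 = 41 \cdot 2^{-6}, \qquad D_1 = -33 \cdot 2^{-13}, \qquad D_2 = 3 \cdot 2^{-17}.
\]
Both examples satisfy all the hypotheses of~\cite[Theorem~12]{Ly}.

\emph{1. The size of $u_h$.}
For $p = 20$ and $x = 2^{22}$, all products are exact, $v = 0$, and $u_h = x D_2 = 96$.

\emph{2. The last term of~\eqref{eq:y}.}
Let $p = 9$ and $x = 3840$, and round $D_3$ to $p$ bits as in Corollary~\ref{cor:double}. Then
$D_3 = 439 \cdot 2^{-31}$ and $\sum_{j \ge 4}|D_j| < 0.16 \cdot 2^{-31}$. The algorithm computes:
\[
    a_\ell = -4, \quad b_h = -\tfrac{495}{32}, \quad s = -\tfrac{39}{2}, \quad \hat{k} = -20, \quad
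    v = \tfrac{17}{32}, \quad c_h = \tfrac{45}{512}, \quad u_h = \tfrac{317}{512},
\]
with $b_\ell = c_\ell = q_\ell = t_\ell = 0$. The product $x D_3 = 6585 \cdot 2^{-23}$ rounds to
$u_\ell = 6592 \cdot 2^{-23}$, so:
\[
    u \le \tfrac12 + \Delta_k < \tfrac{317}{512} + 6588 \cdot 2^{-23} < \hat{u}.
\]
Choose $P = 2$. The multiplication is exact, so we may take $\emult = 0$ and $\epsilon_P = 2 - \omega$. Then:
\[
    \hat{y} - y = \omega(\hat{u} - u) + \epsilon_P \hat{u}
        > \omega|\hat{u} - u| + \emult + \epsilon_P\bigl(\tfrac12 + \Delta_k\bigr).
\]

\end{document}
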